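\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\minroot}{minroot}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{\bf Increasing returns for the optimal $k$-centers of a graph: an interlacing approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Place a unit capacitor at each of the $n$ nodes of a connected weighted graph, and let $k$ nodes, the ports, leak to ground through a conductance $\epsilon$. The $k$-centers are the ports that maximize the discharge rate, which is the smallest eigenvalue of the perturbed Laplacian. Shahbaz, Belur, Bhawal and Pal showed for long paths, to second order in $\epsilon$, that two optimal ports are more than twice as effective as one. We ask what remains of this law of increasing returns on an arbitrary graph. We prove that, for $2\leqslant k<n$ and every $\epsilon\in(0,\infty]$, the time constant of the best $k$ ports is at most $1/k$ times the average time constant of a single port. Equality holds only for the complete graph with equal weights and grounded ports ($\epsilon=\infty$). In terms of rates, the benchmark is the harmonic mean of the single-port rates, and the statement becomes false for every higher power mean. On walk-regular graphs, which include all vertex-transitive graphs, it follows that the best $k$ ports are at least $k$ times as effective as the best single port. A separate argument gives the same conclusion for unweighted paths. The main inequality also holds for absorbing sets of finite irreducible reversible Markov chains, with the average taken under the stationary distribution.
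\end{abstract}

\section{Introduction}\label{sec:intro}

Many network design problems ask for a few nodes through which the whole network is drained or steered. Examples are leaders in a consensus protocol, pinned nodes in a synchronizing network, and absorbing states of a Markov chain. In each case the speed of convergence is the smallest eigenvalue of a Laplacian matrix that has been perturbed or grounded at the chosen nodes. Each node has a cost, so one would like to know how the best achievable speed grows with their number $k$.

Shahbaz, Belur, Bhawal and Pal \cite{SBBP} call the optimal nodes the $k$-centers of the graph, and view them as the best places for leakage resistances in an RC circuit. On paths they observed that $k$ optimal ports discharge the circuit more than $k$ times as fast as one optimal port, in contrast with the usual diminishing returns. They proved this for $k=2$, for long paths, and to second order in the leakage conductance \cite[Theorem~3.6 and Remark~3.7]{SBBP}. Their explanation is that each capacitor can discharge through the nearest leak. This explanation makes no use of the path structure, yet the conclusion is false for a star. We therefore ask:
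\begin{quote}
\emph{Is there a law of increasing returns that holds on every graph, for every number of ports and every leakage conductance?}
\end{quote}
There is such a law, provided that the best single port is replaced by an average one. If $T(S)$ denotes the time constant of the circuit with port set $S$, then
\begin{equation}\label{eq:intro}
\min_{|S|=k}T(S)\;\leqslant\;\frac1k\cdot\frac1n\sum_{v=1}^nT(\{v\}).
\end{equation}
We prove \eqref{eq:intro}, determine when equality holds, and show that the mean on the right cannot be replaced by any lower power mean.

The grounded problem has a substantial literature. Bounds in terms of edge boundaries and Laplacian eigenvalues are given in \cite{PS,Liu}. Wang, Zhou, Li and Zhang \cite{WZLZ} showed that the maximization is NP-hard and that its objective is not submodular. We are not aware of an earlier inequality of the form \eqref{eq:intro}.

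The closest work in method is that of Ravichandran \cite{Rav}. He used the interlacing families of Marcus, Spielman and Srivastava \cite{MSS} to compare the best principal submatrix with a derivative of the characteristic polynomial. His theorem, combined with a theorem of Schur \cite{Schur}, yields \eqref{eq:intro} for grounded ports with the average replaced by the \emph{maximum}. However, the root of that derivative can be too small to give \eqref{eq:intro} itself (see Section~\ref{sec:comparison}). We instead fix the first port and apply his theorem to the other $k-1$. The failure of a node as a first port then becomes a linear condition on its squared eigenvector components. The main step is to show that, if every node fails, the single-port time constants must be large on average.

\subsection{Notation}
Graphs are undirected and connected, with nodes $1,\dots,n$ and positive edge weights. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\leqslant\dots\leqslant\lambda_n$ and pseudoinverse $L^+$. For a set $S$ of nodes, $E_S:=\sum_{v\in S}e_ve_v^T$, and $A_S$ is the matrix $A$ with the rows and columns indexed by $S$ \emph{removed}. We write $v$ for $\{v\}$, $\ones$ for the all-ones vector, and $z_+$ for $\max(z,0)$. The smallest root of a real-rooted polynomial $f$ is $\minroot f$.

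\subsection{Organization of this paper}
Section~\ref{sec:def} defines the quantities that we compare. Section~\ref{sec:main} states the main results, and Section~\ref{sec:aux} states the auxiliary results on which they rest. Section~\ref{sec:comparison} compares our inequality with bounds that follow from earlier work, and Section~\ref{sec:conclusion} lists some open questions. All proofs are in the appendix.

\section{Definitions of the discharge rates and their interpretation}\label{sec:def}

Our proof for graphs passes through matrices that need not be Laplacians, so we give the definitions for a larger class.

\begin{definition}\label{def:rates}
A symmetric positive semidefinite matrix $A\in\R^{n\times n}$ is \emph{admissible} if its kernel is spanned by a unit vector $u$ with no zero entry. Put $\pi_v:=u(v)^2$, and let $\epsilon\in(0,\infty]$.
\begin{itemize}
\item[{[i]}] The \emph{discharge rate} of a nonempty proper subset $S$ of the nodes is
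\[
\mu_\epsilon(S):=\lmin(A+\epsilon E_S)\quad(\epsilon<\infty),\qquad \mu_\infty(S):=\lmin(A_S).
\]
\item[{[ii]}] The \emph{optimal $k$-port rate} is $\Lambda_\epsilon(k):=\max_{|S|=k}\mu_\epsilon(S)$.
\item[{[iii]}] The \emph{mean single-port rate} is the harmonic mean
\[
H_\epsilon:=\Bigl(\sum_{v=1}^n\frac{\pi_v}{\mu_\epsilon(v)}\Bigr)^{-1}.
\]
\end{itemize}
For a graph we take $A=L$, so that $\pi_v=1/n$.
\end{definition}

All these rates are positive, because $u$ has no zero entry. For finite $\epsilon$, the Rayleigh quotient of $u$ gives
\begin{equation}\label{eq:range}
0<\mu_\epsilon(S)\leqslant\epsilon\sum_{v\in S}\pi_v<\epsilon .
\end{equation}

The next remark relates the definition to the circuit and to the metrics of \cite{SBBP}.

\begin{remark}
With unit capacitors, edge weights as conductances and leaks at $S$, the voltages satisfy $\dot x=-(L+\epsilon E_S)x$. Thus $T(S)=1/\mu_\epsilon(S)$, and \eqref{eq:intro} reads $\Lambda_\epsilon(k)\geqslant kH_\epsilon$. For small $\epsilon$, the maximizers in [ii] are the MPLSE centers of \cite{SBBP}.\footnote{The definition in \cite{SBBP} is printed with $-\epsilon$. The circuit interpretation and the result on returns given there use $+\epsilon$, as we do.} For $\epsilon=\infty$ they are the MSub-LE centers, which minimize the Perron root of $(I-\tau L)_S$ for a small step $\tau>0$.
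\end{remark}

The best single port cannot serve as the benchmark on all graphs, as the following example shows.

\begin{remark}\label{rem:star}
In an unweighted star, grounding the hub gives the rate $1$. If some leaf is not grounded, its indicator vector shows that the rate is at most $1$. Hence $\Lambda_\infty(k)=1$ for all $1\leqslant k\leqslant n-2$.
\end{remark}

\section{Main results: returns on the number of ports}\label{sec:main}

Throughout this section, $2\leqslant k<n$. No result assumes that $\epsilon$ is small or that $k$ divides $n$.

\subsection{Optimal $k$ ports versus an average port: general graphs}

The first theorem answers the question of the introduction.

\begin{theorem}\label{thm:main}
For every connected weighted graph and every $\epsilon\in(0,\infty]$,
\[
\Lambda_\epsilon(k)\geqslant kH_\epsilon .
\]
Equality holds if and only if $\epsilon=\infty$ and the graph is complete with equal weights.
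\end{theorem}

The complete graph is extremal for finite $\epsilon$ too, in the following sense. Among all graphs with the same $n$ and $H_\infty$, it is the slowest to discharge through $k$ optimal ports.

\begin{theorem}\label{thm:complete}
Consider a connected weighted graph, put $w:=H_\infty$, and let $0<\epsilon<\infty$. Then
\[
\Lambda_\epsilon(k)\geqslant\frac12\Bigl(nw+\epsilon-\sqrt{(nw+\epsilon)^2-4kw\epsilon}\,\Bigr),
\]
with equality if and only if the graph is complete with all weights equal to $w$. Moreover, $\tr L^+<1/w\leqslant\tr L^++1/\lambda_2$.
\end{theorem}

\subsection{Optimal $k$ ports versus the optimal port: walk-regular graphs and paths}

Call a graph \emph{walk-regular} if every power of $L$ has constant diagonal. This class contains the unweighted walk-regular graphs of \cite{GM}, and hence all vertex-transitive and all distance-regular graphs. For these graphs, and for paths, the law holds in the form observed in \cite{SBBP}.

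\begin{theorem}\label{thm:best}
Let $\epsilon\in(0,\infty]$. Then $\Lambda_\epsilon(k)\geqslant k\Lambda_\epsilon(1)$ in each of the following cases.
\begin{itemize}
\item[a)] The graph is connected and walk-regular. Here the inequality is strict unless $\epsilon=\infty$ and the graph is complete with equal weights.
\item[b)] The graph is an unweighted path. Here the inequality is strict whenever $\epsilon<\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
Part a) cannot be strengthened to convexity or superadditivity in $k$. On the cycle with four nodes, $\Lambda_\infty(1)=2-\sqrt2$ and $\Lambda_\infty(2)=\Lambda_\infty(3)=2$.
\end{remark}

\subsection{Optimality of the harmonic mean}

Let $M_q:=\bigl(\frac1n\sum_v\mu_\infty(v)^q\bigr)^{1/q}$ be the power mean of the grounded single-port rates, with the usual meaning for $q=0$ and $q=\infty$. Thus $M_{-1}=H_\infty$ and $M_\infty=\Lambda_\infty(1)$. As soon as $q>-1$, the guaranteed factor drops from $k$ to $1$.

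\begin{theorem}\label{thm:sharp}
Fix $k\geqslant2$. Consider the unweighted graph formed by a clique on $n-k$ nodes, $k-1$ further nodes with no edges among them or to the clique, and a hub joined to all other nodes. As $n\to\infty$,
\[
\Lambda_\infty(k)\to1,\qquad kH_\infty\to1,\qquad M_q\to1\ \text{ for every }q\in(-1,\infty].
\]
\end{theorem}

\subsection{Admissible matrices and stochastic matrices}

The signs of the off-diagonal entries of $L$ play no role in Theorem~\ref{thm:main}. Its general form is as follows.

\begin{theorem}\label{thm:matrix}
\begin{itemize}
\item[a)] For every admissible matrix $A$ and every $\epsilon\in(0,\infty]$, we have $\Lambda_\epsilon(k)\geqslant kH_\epsilon$. The inequality is strict unless $\epsilon=\infty$ and all nonzero eigenvalues of $A$ are equal.
\item[b)] Let $Z\in\R^{n\times n}$ be an irreducible stochastic matrix that is reversible with respect to its stationary distribution $\pi$. Then
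\[
\min_{|S|=k}\frac1{1-\lmax(Z_S)}\leqslant\frac1k\sum_{v=1}^n\frac{\pi_v}{1-\lmax(Z_v)} .
\]
\end{itemize}
\end{theorem}

\section{Auxiliary results}\label{sec:aux}

For a real-rooted polynomial $g$ and a point $x$ to the left of its roots $z_i$, put $\Phi_g(x):=-g'(x)/g(x)=\sum_i1/(z_i-x)$. The following two facts are stated in \cite{Rav} for largest roots; we have reflected them. The second is an instance of the barrier method of \cite{BSS}.

\begin{proposition}[{\cite[Theorem~2.3 and Proposition~3.1]{Rav}}]\label{prop:rav}
\leavevmode
\begin{itemize}
\item[a)] Let $B\in\R^{N\times N}$ be symmetric with characteristic polynomial $\chi$, and let $0\leqslant i<N$. Then some set $S$ with $|S|=i$ satisfies $\lmin(B_S)\geqslant\minroot\chi^{(i)}$.
\item[b)] Let $g$ be real-rooted of degree at least $2$. If $x<\minroot g$ and $\Phi_g(x)\leqslant\phi$, then $x+1/\phi<\minroot g'$ and $\Phi_{g'}(x+1/\phi)\leqslant\phi$.
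\end{itemize}
\end{proposition}

We also need two classical facts; see, for example, \cite{Rivlin,RS}.

\begin{proposition}\label{prop:classical}
Let $f$ and $g$ be real-rooted polynomials.
\begin{itemize}
\item[a)] (V.~A.~Markov) Suppose that they have the same degree $N$, and that their ordered roots $z_i$ and $z_i'$ satisfy $z_1\leqslant z_1'\leqslant z_2\leqslant\dots\leqslant z_N\leqslant z_N'$. Then the roots of $f'$ and $g'$ interlace in the same order.
\item[b)] (Laguerre) $g'(x)^2\geqslant g(x)g''(x)$ for all real $x$.
\end{itemize}
\end{proposition}

Now let $A$ be admissible and put $N:=n-1$. Let $t_1\geqslant\dots\geqslant t_N>0$ be the reciprocals of its nonzero eigenvalues, with corresponding orthonormal eigenvectors $w_1,\dots,w_N$. Define
\[
\sigma:=\sum_jt_j,\qquad h(x):=\prod_j(1-t_jx),\qquad h_j(x):=\frac{h(x)}{1-t_jx},
\]
and, for each node $v$,
\[
y_v:=\frac1{\mu_\infty(v)},\qquad m_j(v):=\frac{w_j(v)^2}{\pi_v},\qquad f_v:=h-\sum_jm_j(v)\,(h_j-h).
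\]
Since $w_j$ is a unit vector,
\begin{equation}\label{eq:avg}
\sum_v\pi_vm_j(v)=1\qquad\text{for every }j.
\end{equation}

The first lemma expresses the time constant of one grounded port in these terms.

\begin{lemma}\label{lem:single}
For each node $v$, the polynomial $f_v(x)$ is a positive multiple of $\det(A_v-xI)$. Further, there is a probability vector $(\nu_j(v))_{j=1}^N$ such that
\begin{equation}\label{eq:nu}
\nu_j(v)\,(y_v-t_j)=m_j(v)\,t_j\qquad\text{for every }j.
\end{equation}
Consequently,
\begin{equation}\label{eq:y}
y_v=\sum_jm_j(v)t_j+\sum_j\nu_j(v)t_j\qquad\text{and}\qquad\sigma<\frac1{H_\infty}\leqslant\sigma+t_1 .
\end{equation}
\end{lemma}

For a polynomial $g$, let $[g]_i:=(-1)^ig^{(i)}(1)/i!$ be the coefficient of $s^i$ in $g(1-s)$, and let $[g]_{-1}:=0$. Then
\begin{equation}\label{eq:rules}
[(1-tx)g]_i=(1-t)[g]_i+t[g]_{i-1},\qquad[-g']_i=(i+1)[g]_{i+1}.
\end{equation}
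If all $t_j\leqslant1$, then $[h]_i$ is the probability of $i$ successes in independent trials with success probabilities $t_j$. In that case part b) of the next lemma is a form of Darroch's rule for the mode \cite{Darroch}. We need to allow $t_j>1$ as well.

\begin{lemma}\label{lem:signs}
Let $g(x)=\prod_{j=1}^M(1-s_jx)$ with all $s_j>0$, let $\phi:=\sum_js_j$, and let $i\geqslant0$.
\begin{itemize}
\item[a)] If $i\leqslant M$ and $\phi<i+1$, then $g^{(i)}$ has no root in $(-\infty,1]$, and $[g]_i>0$.
\item[b)] If $\phi\leqslant i$, then $[g]_{i+1}\leqslant[g]_i$. The inequality is strict if $i\leqslant M$.
\end{itemize}
\end{lemma}

Suppose that $2\leqslant k\leqslant N$ and $\sigma<k$. Put
\[
P:=[h]_{k-1},\qquad a_j:=[h_j]_{k-1},\qquad b_j:=[h_j]_{k-2}.
\]
By Lemma~\ref{lem:signs}a), $P$ and all $a_j$ are positive. By \eqref{eq:rules}, $P=(1-t_j)a_j+t_jb_j$. We may therefore define
\begin{equation}\label{eq:theta}
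r_j:=\frac{b_j}{a_j},\qquad\theta_j:=\frac{a_j-P}P=\frac{t_j(a_j-b_j)}P,\qquad F(\alpha):=\sigma+\alpha-\sum_j\theta_j(\alpha-t_j)_+ .
\end{equation}
The values of $F$ will serve as lower bounds for the average time constant. The next lemma collects the properties of these quantities that we use.

\begin{lemma}\label{lem:weights}
Let $2\leqslant k\leqslant N$ and $\sigma<k$.
\begin{itemize}
\item[a)] We have $r_1\geqslant\dots\geqslant r_N$, and $r_i=r_j$ whenever $t_i=t_j$. If all $r_j$ are equal, then all $t_j$ are equal.
\item[b)] If $t_1\leqslant1$, then $F(1)=k$. If $t_1>1$, then $F(\alpha)>k$ for some $\alpha>0$.
\end{itemize}
\end{lemma}

The following lemma is the central step. It shows that some node is a good first port.

\begin{lemma}\label{lem:key}
Let $A$ be admissible, let $2\leqslant k<n$, and put $\rho_k:=\max_v\minroot f_v^{(k-1)}$. Then
\[
\Lambda_\infty(k)\geqslant\rho_k\geqslant kH_\infty .
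\]
The second inequality is strict unless $t_1=\dots=t_N$.
\end{lemma}

The last lemma, an argument of Birman--Schwinger type, turns leaking ports of $A$ into grounded ports of another matrix.

\begin{lemma}\label{lem:leak}
Let $A$ be admissible and $0<x<\epsilon<\infty$. Then
\[
A^{[x]}:=\epsilon A\bigl(A+(\epsilon-x)I\bigr)^{-1}
\]
is admissible, with the same kernel as $A$, and the following hold.
\begin{itemize}
\item[a)] For every nonempty proper subset $S$, the numbers $\mu_\epsilon(S)-x$ and $\lmin(A^{[x]}_S)-x$ have the same sign (positive, zero or negative).
\item[b)] If $\mu_\epsilon(v)\leqslant x$, then $\lmin(A_v^{[x]})\geqslant\mu_\epsilon(v)$. The inequality is strict if $\mu_\epsilon(v)<x$.
\end{itemize}
\end{lemma}

\begin{remark}
A set with rate at least $kH_\epsilon$ can be found without enumerating subsets. For $\epsilon=\infty$, use the procedure of \cite[Remark~2.4]{Rav}. At step $i=1,\dots,k$, it deletes the node that maximizes the smallest root of the $(k-i)$th derivative of the remaining characteristic polynomial. This root equals $\rho_k$ after the first step and never decreases, so Lemma~\ref{lem:key} applies. At most $kn$ characteristic polynomials are examined. For finite $\epsilon$, put $x=kH_\epsilon<\epsilon$. If some node has $\mu_\epsilon(v)\geqslant x$, any $k$-set containing it will do. Otherwise, by Lemma~\ref{lem:leak}, it suffices to run the same procedure on $A^{[x]}$.
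\end{remark}

\section{Comparison with bounds from the characteristic polynomial}\label{sec:comparison}

In this section $\epsilon=\infty$. Let $\xi_k$ be the smallest root of the $k$th derivative of the characteristic polynomial of $L$. Earlier work leads to three lower bounds for $\Lambda_\infty(k)$.

\begin{itemize}
\item \textbf{The derivative bound.} Proposition~\ref{prop:rav}a) gives $\Lambda_\infty(k)\geqslant\xi_k$.
\item \textbf{The barrier bound.} By \cite[Theorem~1.4]{Rav}, attributed there to Marcus,
\[
\xi_k\geqslant\sup_{z>0}\Bigl(\frac k{\tr(L+zI)^{-1}}-z\Bigr).
\]
On the unweighted complete graph, the right side tends to $(\sqrt k-1)^2$ as $n\to\infty$. Theorem~\ref{thm:main} gives the exact value $k$.
\item \textbf{Schur's bound.} By \cite{Schur}, the sequence $0=\xi_0,\xi_1,\xi_2,\dots$ is convex. (Leake and Ryder \cite{LR} prove a related inequality for finite free convolutions.) Hence $\xi_k\geqslant k\xi_1\geqslant k\min_v\mu_\infty(v)$. This already gives the non-strict form of Theorem~\ref{thm:best}a) for $\epsilon=\infty$, although we have not seen that consequence recorded.
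\end{itemize}

None of these exceeds $\xi_k$, and $\xi_k$ can be smaller than $kH_\infty$. The star on five nodes has characteristic polynomial $x(x-1)^3(x-5)$, and each of its leaves has $y_v=(5+\sqrt{21})/2$. Therefore
\[
\xi_2=\frac{19-\sqrt{201}}{10}<\frac{10}{11+2\sqrt{21}}=2H_\infty .
\]
So no estimate of $\xi_k$ can prove Theorem~\ref{thm:main}. On other graphs $\xi_k$ is the larger of the two, as Table~\ref{tab:compare} shows.

\begin{table}[h]
\centering
\caption{Lower bounds and optimal rates for two grounded ports on unweighted graphs.}\label{tab:compare}
\medskip
\begin{tabular}{|l||c|c|c||c|c|}
\hline
Graph & $2\xi_1$ & $\xi_2$ & $2H_\infty$ & $\Lambda_\infty(2)$ & $2\Lambda_\infty(1)$\\
\hline\hline
Complete, $n\geqslant3$ & 2 & 2 & 2 & 2 & 2\\ \hline
Cycle, $n=4$ & 1.172 & 1.184 & 1.172 & 2 & 1.172\\ \hline
Star, $n=5$ & 0.481 & 0.482 & 0.496 & 1 & 2\\ \hline
\end{tabular}
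\end{table}

\section{Concluding remarks and future directions}\label{sec:conclusion}

The increasing returns observed on paths in \cite{SBBP} have a counterpart on every connected graph: $k$ optimal ports divide the average single-port time constant by at least $k$. On walk-regular graphs and on unweighted paths, they divide even the best single-port time constant by at least $k$.

We leave three questions open. The first is to characterize the graphs on which $\Lambda_\epsilon(k)\geqslant k\Lambda_\epsilon(1)$ for all $k$ and $\epsilon$; rectangular grids are a natural next case. The second is whether every graph has a $k$-set $S$ with $\mu_\epsilon(S)\geqslant\sum_{v\in S}\mu_\epsilon(v)$. For walk-regular graphs this is Theorem~\ref{thm:best}a). The third is whether Theorem~\ref{thm:main} has an analogue for negative $\epsilon$, which corresponds to the super-stochastic metric of \cite{SBBP}.

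\section{Appendix}

We prove the theorems first and the lemmas afterwards. The proofs of the lemmas use none of the theorems, and the proof of Theorem~\ref{thm:matrix} uses only the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:matrix}a) with $A=L$. Equality requires $\epsilon=\infty$ and $L=w(nI-\ones\ones^T)$ for some $w>0$, which is the Laplacian of the complete graph with weights $w$. Conversely, this graph has $\mu_\infty(S)=w|S|$, so equality holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The bounds on $1/w$ are those in \eqref{eq:y}.

Put $x:=\Lambda_\epsilon(k)$, which lies in $(0,\epsilon)$ by \eqref{eq:range}. Let $B:=L^{[x]}$. By Lemma~\ref{lem:leak}a), $\max_{|S|=k}\lmin(B_S)=x$. Inverting the nonzero eigenvalues gives
\[
B^+=\frac1\epsilon\Bigl(I-\frac1n\ones\ones^T\Bigr)+\Bigl(1-\frac x\epsilon\Bigr)L^+ .
\]
Fix $v$, and let $D$ be the matrix with columns $e_i-e_v$, $i\neq v$. Since $B\ones=0$, we have $B=DB_vD^T$. As $D$ has full column rank, the identity $BB^+B=B$ gives $B_v^{-1}=D^TB^+D$. The same holds for $L$. Also $D^T\ones=0$ and $\|D^TD\|=n$. Therefore
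\[
\|B_v^{-1}\|=\Bigl\|\frac1\epsilon D^TD+\Bigl(1-\frac x\epsilon\Bigr)L_v^{-1}\Bigr\|\leqslant\frac n\epsilon+\Bigl(1-\frac x\epsilon\Bigr)\|L_v^{-1}\| .
\]
Average over $v$ and apply Lemma~\ref{lem:key} to $B$. This gives
\begin{equation}\label{eq:quad}
\frac kx\leqslant\frac1n\sum_v\|B_v^{-1}\|\leqslant\frac n\epsilon+\Bigl(1-\frac x\epsilon\Bigr)\frac1w ,
\end{equation}
that is, $x^2-(nw+\epsilon)x+kw\epsilon\leqslant0$. So $x$ is at least the smaller root of this quadratic, as claimed.

If equality holds, then Lemma~\ref{lem:key} shows that the nonzero eigenvalues of $B$ are all equal. The same is then true of $L$, so the graph is complete with equal weights, and the common weight is $H_\infty=w$. Conversely, for this graph $L_v^{-1}$ is a multiple of $D^TD$ and $B$ is a multiple of $L$. Both inequalities in \eqref{eq:quad} are then equalities, so $x$ is a root of the quadratic. It is the smaller root, because $x<\epsilon$ and the quadratic is negative at $\epsilon$.
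\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
\textbf{Part a)} For $x$ outside the spectrum, $(L-xI)^{-1}$ is a polynomial in $L$, so it has constant diagonal. By Cramer's rule, $\det(L_v-xI)$ does not depend on $v$. Neither does
\[
\det(L+\epsilon E_v-xI)=\det(L-xI)+\epsilon\det(L_v-xI).
\]
Hence all single-port rates are equal, and $H_\epsilon=\Lambda_\epsilon(1)$. Now apply Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{Part b)} Number the nodes along the path, and let $p$ be an optimal single port. Put
\[
p_i:=\Bigl\lceil\frac{(i-1)n+p}k\Bigr\rceil\quad(1\leqslant i\leqslant k),\qquad S:=\{p_1,\dots,p_k\}.
\]
These nodes are distinct because $n>k$. Let $f$ be a unit eigenvector for $\mu_\epsilon(S)$, extended by zero on $S$ if $\epsilon=\infty$. Repeat each entry of $f$ exactly $k$ times, and cut the resulting vector into $k$ consecutive blocks $g_1,\dots,g_k\in\R^n$. That is, $g_i(l):=f(\lceil((i-1)n+l)/k\rceil)$. Then
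\[
\sum_i\|g_i\|^2=k,\qquad\sum_ig_i^TLg_i\leqslant f^TLf,\qquad g_i(p)=f(p_i).
\]
It follows that
\[
\mu_\epsilon(S)\geqslant\sum_i\bigl(g_i^TLg_i+\epsilon g_i(p)^2\bigr)\geqslant\mu_\epsilon(p)\sum_i\|g_i\|^2=k\Lambda_\epsilon(1).
\]
For $\epsilon=\infty$ we have $g_i(p)=0$, and the terms containing $\epsilon$ are omitted.

Let $\epsilon<\infty$. By the Perron--Frobenius theorem we may take $f$ positive. Equality would make $g_1$ an eigenvector of $L+\epsilon E_p$ for $\mu_\epsilon(p)$. Since $g_1(1)=g_1(2)>0$, the first row of the eigenvalue equation would give $\mu_\epsilon(p)\in\{0,\epsilon\}$. This contradicts \eqref{eq:range}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Deleting the hub leaves $k$ components. If a $k$-set $S$ misses one of them, the indicator vector of that component shows that $\mu_\infty(S)\leqslant1$. Otherwise $S$ consists of the $k-1$ pendant nodes and one clique node. Exactly $n-1$ edges then leave $S$, so the indicator vector of the complement of $S$ has Rayleigh quotient $(n-1)/(n-k)$. The hub alone has rate $1$. Hence
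\[
1\leqslant\Lambda_\infty(1)\leqslant\Lambda_\infty(k)\leqslant\frac{n-1}{n-k}\longrightarrow1 .
\]

By Cauchy interlacing, $\lambda_2\geqslant\Lambda_\infty(1)\geqslant1$, so $t_1\leqslant1$. Since $\sum_jm_j(v)=n-1$, equation \eqref{eq:y} gives $y_v\leqslant n$ for every node.

Now let $v$ be a clique node and fix $\delta\in(0,1)$. Let $g$ equal $1$ on the other clique nodes, $1+\delta$ at the hub, and $(1+\delta)/\delta$ on the pendant nodes. The ratio $(L_vg)(i)/g(i)$ equals $1-\delta$ at every node $i$ except the hub, where it tends to infinity with $n$. By the Collatz--Wielandt bound, $\mu_\infty(v)\geqslant1-\delta$ for large $n$.

Thus, for $0<s\leqslant1$ and large $n$,
\[
\frac1n\sum_vy_v^s\leqslant(1-\delta)^{-s}+(k-1)n^{s-1}.
\]
Let $n\to\infty$ and then $\delta\to0$. The case $s=1$ gives $\liminf kH_\infty\geqslant1$, while $kH_\infty\leqslant\Lambda_\infty(k)$ by Theorem~\ref{thm:main}. The case $s<1$ gives $\liminf M_{-s}\geqslant1$. Since $M_q$ is nondecreasing in $q$ and at most $\Lambda_\infty(1)$, we obtain $M_q\to1$ for all $q>-1$.
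\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
\textbf{Part a)} For $\epsilon=\infty$ this is Lemma~\ref{lem:key}. Let $\epsilon<\infty$ and $x:=\Lambda_\epsilon(k)\in(0,\epsilon)$. Adding ports does not decrease the rate, so $\mu_\epsilon(v)\leqslant x$ for all $v$. By Lemma~\ref{lem:leak}a), $\max_{|S|=k}\lmin(A_S^{[x]})=x$. Apply Lemma~\ref{lem:key} to $A^{[x]}$, and then Lemma~\ref{lem:leak}b):
\[
\frac kx\leqslant\sum_v\frac{\pi_v}{\lmin(A_v^{[x]})}\leqslant\sum_v\frac{\pi_v}{\mu_\epsilon(v)}=\frac1{H_\epsilon}.
\]
Since $k\geqslant2$, it follows that $\mu_\epsilon(v)<x$ for some $v$. So the second inequality is strict, again by Lemma~\ref{lem:leak}b).

\medskip\noindent
\textbf{Part b)} Let $C:=\operatorname{diag}(\sqrt{\pi_v})$. The matrix $A:=I-CZC^{-1}$ is admissible with $u(v)=\sqrt{\pi_v}$, and $\lmin(A_S)=1-\lmax(Z_S)$. Apply part a) with $\epsilon=\infty$.
\end{proof}

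\begin{proof}[Proof of Lemma~\ref{lem:single}]
We omit the argument $v$ from $m_j$ and $\nu_j$. Cramer's rule and the spectral decomposition of $(A-xI)^{-1}$ give
\[
\det(A_v-xI)=\frac{-x\,h(x)}{\prod_jt_j}\Bigl(-\frac{\pi_v}x+\sum_j\frac{\pi_vm_jt_j}{1-t_jx}\Bigr)=\frac{\pi_v}{\prod_jt_j}\,f_v(x),
\]
where we used $t_jxh_j=h_j-h$. For $y>t_1$ we have $h(1/y)>0$ and
\begin{equation}\label{eq:secular}
\frac{f_v(1/y)}{h(1/y)}=1-\sum_j\frac{m_jt_j}{y-t_j}.
\end{equation}
Cauchy interlacing gives $y_v\geqslant t_1$.

If $y_v>t_1$, then \eqref{eq:secular} vanishes at $y=y_v$, and we take $\nu_j:=m_jt_j/(y_v-t_j)$.

If $y_v=t_1$, then \eqref{eq:secular} is positive for all $y>t_1$. Let $y$ decrease to $t_1$. We find that $m_j=0$ whenever $t_j=t_1$, and that the numbers $\nu_j:=m_jt_j/(t_1-t_j)$ with $t_j<t_1$ have sum at most $1$. Assign all the remaining mass to $\nu_1$.

In both cases \eqref{eq:nu} holds. Summing it over $j$ gives the formula for $y_v$. Averaging that formula by means of \eqref{eq:avg}, and using $0<\sum_j\nu_jt_j\leqslant t_1$, gives the bounds on $1/H_\infty$.
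\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
If $i>M$, then $[g]_i=[g]_{i+1}=0$. If $i=M$, then $g^{(i)}$ is a nonzero constant and $[g]_i=\prod_js_j>0=[g]_{i+1}$. So let $i<M$.

We have $\Phi_g(0)=\phi$. Applying Proposition~\ref{prop:rav}b) $i$ times shows that $i/\phi$ lies to the left of the roots of $g^{(i)}$, and that $\Phi_{g^{(i)}}(i/\phi)\leqslant\phi$. Each root $z$ of $g^{(i)}$ therefore satisfies $1/(z-i/\phi)\leqslant\phi$, that is, $z\geqslant(i+1)/\phi$. Since $(-1)^ig^{(i)}$ is positive to the left of its roots, part a) follows.

For part b), note that $1\leqslant i/\phi$ and that $\Phi_{g^{(i)}}$ is increasing to the left of the roots. Hence
\[
\frac{(i+1)[g]_{i+1}}{[g]_i}=\Phi_{g^{(i)}}(1)\leqslant\phi<i+1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Put $Q:=[h]_k$. From $\sum_jt_jh_j=-h'$ and \eqref{eq:rules},
\begin{equation}\label{eq:sums}
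\sum_jt_ja_j=kQ,\qquad\sum_jt_jb_j=(k-1)P .
\end{equation}
For a pair $i\neq j$, write $h_{ij}:=h_i/(1-t_jx)$ and $G_l:=[h_{ij}]_l$. Then
\begin{equation}\label{eq:pair}
[h_i]_l=(1-t_j)G_l+t_jG_{l-1},\qquad[h_j]_l=(1-t_i)G_l+t_iG_{l-1}.
\end{equation}

\noindent
\textbf{Part a)} Expanding by \eqref{eq:pair} gives
\[
b_ia_j-b_ja_i=(t_i-t_j)\,\Delta,\qquad\Delta:=G_{k-2}^2-G_{k-3}G_{k-1}.
\]
We have $(k-2)G_{k-2}^2\geqslant(k-1)G_{k-3}G_{k-1}$. For $k=2$ both sides vanish, and for $k\geqslant3$ this is Laguerre's inequality for $h_{ij}^{(k-3)}$ at $x=1$. Hence $\Delta\geqslant G_{k-2}^2/(k-1)\geqslant0$. Since $a_i,a_j>0$, the first two claims follow.

Suppose that all $r_j$ are equal. By \eqref{eq:sums} their common value is positive, so all $b_j>0$. If $t_i\neq t_j$ for some pair, then $\Delta=0$ for that pair. This forces $G_{k-2}=0$ and $G_{k-3}G_{k-1}=0$. Then \eqref{eq:pair} gives $a_ib_i=t_j(1-t_j)G_{k-1}G_{k-3}=0$, a contradiction.

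\medskip\noindent
\textbf{Part b)} Put $\eta:=Q/P-1$. The two expressions for $\theta_j$ in \eqref{eq:theta}, together with \eqref{eq:sums}, give
\[
\sum_j\theta_j=1+k\eta,\qquad\sum_jt_j\theta_j=k(1+\eta)-\sigma .
\]
Since $(\alpha-t)_+=\alpha-t+(t-\alpha)_+$, we obtain
\begin{equation}\label{eq:F}
F(\alpha)=k+k\eta(1-\alpha)-\sum_j\theta_j(t_j-\alpha)_+ .
\end{equation}
If $t_1\leqslant1$, this gives $F(1)=k$.

Now let $t_1>1$. By \eqref{eq:rules}, $Q=(1-t_j)[h_j]_k+t_ja_j$. Hence
\[
\theta_j-\eta=\frac{a_j-Q}P=c_j\Bigl(\frac1{t_j}-1\Bigr),\qquad\text{where }c_j:=\frac{t_j\bigl(a_j-[h_j]_k\bigr)}P .
\]
Let $i$ be the largest index with $t_i>1$. For $j\neq i$, equation \eqref{eq:pair} gives
\[
P(c_i-c_j)=(t_i-t_j)(G_{k-1}-G_k).
\]
Since $\sigma-t_i<k-1$, Lemma~\ref{lem:signs}b) applies to $h_{ij}$ and gives $G_{k-1}\geqslant G_k$. It also applies to $h_i$, whose degree is at least $k-1$, and gives $c_i>0$. For $j<i$ we thus have $c_j\geqslant c_i$ and $1/t_j-1<0$. For $j>i$ we have $c_j\leqslant c_i$ and $1/t_j-1\geqslant0$. So, for every $j$,
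\begin{equation}\label{eq:line}
\theta_j-\eta\leqslant c_i\Bigl(\frac1{t_j}-1\Bigr).
\end{equation}

The continuous function $\alpha\mapsto\sum_{j=1}^k\max(t_j,\alpha)$ is at most $\sigma<k$ at $\alpha=t_k$, and exceeds $k$ at $\alpha=1$. Choose $\alpha\in(t_k,1)$ at which it equals $k$, and put $\hat t_j:=\max(t_j,\alpha)$ for $j\leqslant k$. Then $(t_j-\alpha)_+$ equals $\hat t_j-\alpha$ for $j\leqslant k$ and vanishes for $j>k$. In particular, $\sum_j(t_j-\alpha)_+=k(1-\alpha)$. By \eqref{eq:F} and \eqref{eq:line},
\begin{align*}
F(\alpha)-k&=-\sum_j(\theta_j-\eta)(t_j-\alpha)_+\\
&\geqslant c_i\sum_{j=1}^k\Bigl(1-\frac1{\hat t_j}\Bigr)(\hat t_j-\alpha)=c_i\,\alpha\Bigl(\sum_{j=1}^k\frac1{\hat t_j}-k\Bigr).
\end{align*}
The numbers $\hat t_j$ have arithmetic mean $1$, and $\hat t_1>1$. By the inequality between the arithmetic and harmonic means, the last expression is positive.
\end{proof}

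\begin{proof}[Proof of Lemma~\ref{lem:key}]
Proposition~\ref{prop:rav}a), applied to $A_v$ with $i=k-1$, gives a $k$-set $S$ containing $v$ with $\mu_\infty(S)\geqslant\minroot f_v^{(k-1)}$. Hence $\Lambda_\infty(k)\geqslant\rho_k$.

Both $\rho_k$ and $H_\infty$ are positive and scale linearly with $A$, so we may assume $\rho_k=1$. Put $\bar y:=1/H_\infty=\sum_v\pi_vy_v$ and suppose that $\bar y\leqslant k$. We must show that $\bar y=k$ and that all $t_j$ are equal. By \eqref{eq:y} we have $\sigma<k$, so the quantities in \eqref{eq:theta} are defined and Lemma~\ref{lem:weights} applies.

\medskip\noindent
\textbf{Step 1: a linear condition at each node.} Fix $v$. By Cauchy interlacing, the roots of $f_v$ and $h$ alternate, starting with a root of $f_v$. By Proposition~\ref{prop:classical}a), so do the roots of $f_v^{(k-1)}$ and $h^{(k-1)}$. By Lemma~\ref{lem:signs}a), $h^{(k-1)}$ has no root in $(-\infty,1]$. Hence $f_v^{(k-1)}$ has at most one root there, counted with multiplicity. It has at least one, because $\rho_k=1$. Since $(-1)^{k-1}f_v^{(k-1)}$ is positive to the left of its roots, we conclude that
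\begin{equation}\label{eq:linear}
0\geqslant[f_v]_{k-1}=P\Bigl(1-\sum_jm_j(v)\theta_j\Bigr).
\end{equation}

\noindent
\textbf{Step 2: a single change of sign.} Put $d_j(v):=m_j(v)\theta_j-\nu_j(v)$. We omit the argument $v$ when it is fixed. By \eqref{eq:linear}, $\sum_jd_j\geqslant0$. By \eqref{eq:nu} and \eqref{eq:theta},
\[
Pd_j=\nu_j\bigl((y_v-t_j)(a_j-b_j)-P\bigr)=\nu_j\bigl(y_v(a_j-b_j)-a_j\bigr)=\nu_ja_j\beta_j,
\]
where $\beta_j:=y_v-1-y_vr_j$. By Lemma~\ref{lem:weights}a), $\beta_j$ is nondecreasing in $j$. Some $\beta_j$ is nonnegative, since otherwise $\sum_jd_j<0$. Let $l=l(v)$ be the first index with $\beta_l\geqslant0$. Then $d_j\leqslant0$ for $j<l$, and $d_j\geqslant0$ for $j\geqslant l$.

For any $\alpha$, the sequence $\psi_j:=(\alpha-t_j)_+$ is nonnegative and nondecreasing. Therefore
\begin{equation}\label{eq:cross}
\sum_jd_j\psi_j=\sum_jd_j(\psi_j-\psi_l)+\psi_l\sum_jd_j\geqslant0,
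\end{equation}
because each product $d_j(\psi_j-\psi_l)$ is nonnegative, and so is the last term.

\medskip\noindent
\textbf{Step 3: averaging over the nodes.} Substitute $t_j\geqslant\alpha-\psi_j$ in the second sum of \eqref{eq:y}. This gives
\[
y_v\geqslant\sum_jm_jt_j+\alpha-\sum_j\nu_j\psi_j=\sum_jm_jt_j+\alpha-\sum_jm_j\theta_j\psi_j+\sum_jd_j\psi_j .
\]
By \eqref{eq:avg} and \eqref{eq:cross}, for every $\alpha$,
\begin{equation}\label{eq:final}
k\geqslant\bar y\geqslant F(\alpha)+\sum_v\pi_v\sum_jd_j(v)\psi_j\geqslant F(\alpha).
\end{equation}
By Lemma~\ref{lem:weights}b), this is impossible if $t_1>1$. Hence $t_1\leqslant1$ and $F(1)=k$, so $\bar y=k$.

\medskip\noindent
\textbf{Step 4: all $t_j$ are equal.} Take $\alpha=1$, so that $\psi_j=1-t_j$. Equality holds throughout \eqref{eq:final}. By \eqref{eq:cross}, $d_j(t_l-t_j)=0$ for every $v$ and $j$.

Suppose that $m_j(v)>0$. We claim that $r_j=r_{l(v)}$. If $t_j=t_l$, this follows from Lemma~\ref{lem:weights}a). Otherwise $d_j=0$. Since $\nu_j>0$ by \eqref{eq:nu}, we get $\beta_j=0$. Then $j\geqslant l$ and $0\leqslant\beta_l\leqslant\beta_j=0$, which proves the claim.

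So $r_j$ is constant on each set $J_v:=\{j:w_j(v)\neq0\}$. Any two of these sets intersect, because
\[
\sum_jw_j(v)w_j(v')=-u(v)u(v')\neq0\qquad(v\neq v').
\]
Together they contain every index. Hence all $r_j$ are equal, and by Lemma~\ref{lem:weights}a) so are all $t_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
The matrix $A^{[x]}$ has the same eigenvectors as $A$, and each eigenvalue $\lambda$ becomes $\epsilon\lambda/(\lambda+\epsilon-x)$. So $A^{[x]}$ is admissible with the same kernel.

\medskip\noindent
\textbf{Part a)} The matrix $K:=A+(\epsilon-x)I$ is positive definite, and $A^{[x]}-xI=(\epsilon-x)(I-\epsilon K^{-1})$. Let $R$ be the matrix with columns $e_v$, $v\notin S$, and put $W:=K^{-1/2}R$. Since $E_S=I-RR^T$,
\[
A+\epsilon E_S-xI=K^{1/2}(I-\epsilon WW^T)K^{1/2},\qquad A_S^{[x]}-xI=(\epsilon-x)(I-\epsilon W^TW).
\]
The smallest eigenvalue of each of these matrices has the sign of $1-\epsilon\|W\|^2$.

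\medskip\noindent
\textbf{Part b)} Put $z:=\mu_\epsilon(v)\in(0,x]$. By part a), $\lmin(A_v^{[z]})=z$, which settles the case $z=x$. Let $z<x$. For $\lambda>0$, the number $\epsilon\lambda/(\lambda+\epsilon-x)$ is strictly increasing in $x$. Hence $A^{[x]}-A^{[z]}$ is positive semidefinite with kernel spanned by $u$. Since $u(v)\neq0$, the matrix $A_v^{[x]}-A_v^{[z]}$ is positive definite. Therefore $\lmin(A_v^{[x]})>z$.
\end{proof}

\end{document}
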